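# Offline Policy Optimization with New Arms and No Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization when the learned policy may use arms that were never logged. We assume no structure on the reward function. Instead, we assume that new and old arms come from the same population. We determine the minimax regret of this problem, up to universal constants, in all of its parameters. The key quantity is *exposure*, the share of traffic that a policy sends to one arm. Consider $2^d$ policies with exposures at most $s$, and $n$ logged rounds with propensities at least $\tau$. If half of the arms are new, the minimax regret is of order $\sqrt{d/(\tau n)}+sd$. The first term is the usual rate when every arm is logged, and the second is the traffic of just $d$ arms. In contrast, uniform evaluation has worst-case error of order at least $\sqrt{sd}$, and so does any method that selects a policy from the class. Our optimal algorithm compares policies optimistically, then recovers the cost of its optimism by blending them.

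## 1 Introduction

Recommendation and advertising systems are trained on logs, while their catalogs keep growing. A policy learned from last month's data must decide what to do with this month's songs, films or advertisements. The standard guarantees for learning from logged feedback [8, 14, 21] do not apply, because they require the logging policy to have tried every action (or *arm*) that the new policy might take.

London and Joachims [17] analyzed the *direct method* (DM) and *doubly robust* (DR) estimators in this setting. They showed that both converge uniformly over a policy class of limited complexity, provided that a reward predictor becomes accurate on the new arms. They left two problems open: how to train such a predictor when the target policy is itself being optimized, and how to characterize the total error from bias and variance. Behind both lies a more basic question. *How well can a policy for new arms be learned, and is an accurate reward model needed at all?*

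Some assumption must connect new arms to old ones. Existing guarantees place it on the rewards, which are taken to be smooth, linear or otherwise predictable from features. We place it on the catalog: whether an arm was released before or after the log was collected is a matter of chance. This is the analogue, for arms, of the i.i.d. assumption in agnostic learning. It permits new arms whose rewards are completely unpredictable.

In this work, we find the minimax regret of the resulting problem (Theorem 1). When a constant fraction of the catalog is old, the answer has three consequences. First, one can compete with a policy class $\Pi$ as though every new arm had been logged, apart from losing the traffic of about $\ln|\Pi|$ arms. Second, knowing a correct reward model with $|\Pi|$ candidates would improve the worst case by only a constant factor. Third, optimization is quadratically easier than evaluation. If traffic is spread evenly, regret $\epsilon$ requires about $\ln|\Pi|/\epsilon$ old arms. Maximizing any estimator over $\Pi$ requires about $\ln|\Pi|/\epsilon^2$.

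The reason for the gap is simple. Two policies are hard to compare from the old arms only if the advantage of one over the other varies from arm to arm. When it does vary, a policy that switches between the two earns more than their average. We show that this gain pays for the uncertainty of the comparison.

## 2 Preliminaries

We mostly follow the notation of [17]. Let $\mathcal X$ be a set of *contexts* and $\mathcal A_1$ a finite *catalog* of arms, of which a nonempty subset $\mathcal A_1(x)$ is eligible in context $x$. In each round, a context and a reward function with values in $[0,1]$ are drawn as $(x,\rho)\sim\mathbb D$. We write $\mathbb D_x$ for the distribution of contexts and $\bar\rho(x,a)$ for the mean reward. A *policy* $\pi$ maps $x$ to a distribution on $\mathcal A_1(x)$, and its value is

$$R(\pi)\triangleq\mathop{\mathbb E}_{x\sim\mathbb D_x}\ \mathop{\mathbb E}_{a\sim\pi(x)}[\bar\rho(x,a)].$$

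We wish to compete with a finite class of policies, $\Pi$. For example, $\Pi$ could consist of rules that score arms by their content features and play the top one. The catalog, $\mathbb D$ and $\Pi$ are arbitrary, but they are fixed before the following draw.

**Definition 1.** The catalog has *random release with rate* $\alpha\in(0,1)$ if the set of *old* arms, $\mathcal A_0$, contains each arm of $\mathcal A_1$ independently with probability $\alpha$. The other arms are *new*.

We assume random release throughout. It holds, conditionally on the catalog, if arms are drawn i.i.d. from any population and arrive as a Poisson process.

Once $\mathcal A_0$ is drawn, a *logging policy* $\pi_0$ is chosen in any way. It never plays a new arm, it plays each eligible old arm with probability at least $\tau\in(0,1/2]$, and it may also abstain. It runs for $n$ independent rounds and produces $S\triangleq(x_i,a_i,p_i,r_i)_{i=1}^n$, where $p_i\triangleq\pi_0(a_i\,|\,x_i)$. Abstentions have reward zero and contribute nothing to the sums below.

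A *learner* receives $S$, $\mathcal A_0$, the catalog, $\Pi$ and the numerical parameters of the problem, but not $\mathbb D$. It returns a policy $\hat\pi$ on the whole catalog.

**Definition 2.** The *regret* of a learner is $\max_{\pi\in\Pi}R(\pi)-\mathbb E[R(\hat\pi)]$, where the expectation is over $\mathcal A_0$, $S$ and the learner's own randomness. A learner is *proper* if $\hat\pi$ is always a member of $\Pi$, or a mixture of members with weights that do not depend on the context.

Maximizing DM, DR or any other estimate over $\Pi$, with or without a pessimistic penalty, is proper. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants.

## 3 Exposure

If a policy sends all of its traffic to one arm, and that arm is new, then the log says nothing about its value. This section shows that such concentration of traffic is what determines the cost of new arms.

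**Definition 3.** The *exposure* of arm $a$ under $\pi$ is $\mathbb E_{x\sim\mathbb D_x}[\pi(a\,|\,x)]$. We write $\operatorname{top}_k(\pi)$ for the sum of the $k$ largest exposures. A problem is an *$(s,d)$-instance*, for $s\in(0,1]$ and an integer $d\ge1$, if $|\Pi|\le2^d$ and every exposure of every $\pi\in\Pi$ is at most $s$.

Exposure does not involve rewards, so it can be measured on unlabeled contexts. Low exposure does not require randomization, or closeness to the logging policy. A deterministic policy has low exposure if it shows different arms to different users.

### 3.1 Characterizing Uniform Convergence

Under random release, new arms can be evaluated without a reward predictor. Following Horvitz and Thompson [10], we divide the usual importance weights by the probability of being old:

$$\hat R_{\rm HT}(\pi,S)\triangleq\frac1{\alpha n}\sum_{i=1}^n\frac{\pi(a_i\,|\,x_i)}{p_i}\,r_i .$$

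**Proposition 1.** *The estimator $\hat R_{\rm HT}$ is unbiased. On any $(s,d)$-instance with $sd\le\alpha$ and $d\le\alpha\tau n$,*

$$\mathbb E\max_{\pi\in\Pi}\big|\hat R_{\rm HT}(\pi,S)-R(\pi)\big|\lesssim\sqrt{\frac d{\alpha\tau n}}+\sqrt{\frac{sd}\alpha}.$$

Maximizing $\hat R_{\rm HT}$ over $\Pi$ gives regret of the same order. For fixed $\alpha$, no estimator and no proper learner can improve the second term.

**Proposition 2.** *Fix any $\alpha,s,d,\tau,n$. Every proper learner has regret at least $\frac{1-\alpha}{20}\min\{1,\sqrt{sd}\}$ on some $(s,d)$-instance. For every estimator $\hat R$, there is an $(s,d)$-instance on which $\mathbb E\max_{\pi\in\Pi}|\hat R(\pi)-R(\pi)|$ is at least half of this amount.*

### 3.2 Characterizing Regret

Our main result is that unrestricted learners can do much better. Let $\mathfrak M$ denote the infimum, over learners, of the largest regret on $(s,d)$-instances.

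**Theorem 1.** *For all $\alpha\in(0,1)$, $s\in(0,1]$, $\tau\in(0,1/2]$ and integers $d,n\ge1$,*

$$\mathfrak M\asymp\min\left\{1,\ \sqrt{\frac d{\alpha\tau n}}+(1-\alpha)\min\left\{1,\ \sqrt{\frac{sd}\alpha},\ \frac{sd}{\alpha^3}+\sqrt{\frac d{\alpha^2\tau n}}\right\}\right\}.\tag{1}$$

*In particular, if $\alpha\ge1/2$, then*

$$\mathfrak M\asymp\min\left\{1,\ \sqrt{\frac d{\tau n}}+(1-\alpha)\min\{1,sd\}\right\}.\tag{2}$$

*The lower bound in Equation 2 holds even if the learner knows $\mathbb D_x$ and a set of $2^d$ functions that contains $\bar\rho$.*

To illustrate, take $N$ arms, $\alpha=1/2$, uniform logging over the old arms, and exposures of order $1/N$. Theorem 1 gives regret $\lesssim\sqrt{Nd/n}+d/N$. Proper learners suffer $\sqrt{d/N}$ in the worst case, however large $n$ is. Equation 1 also locates the point at which this advantage begins: with unlimited rounds, the linear term overtakes the square root when $sd$ falls below $\alpha^5$.

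Real catalogs have a few hits and a long tail, so a uniform bound on exposure may be restrictive. When the exposures are known, no such bound is needed.

**Theorem 2.** *Let $\Pi$ be any finite class with known exposures, and let $k\triangleq\lceil\alpha^{-3}\ln(15n|\Pi|^2)\rceil$. There is a learner such that every $\pi\in\Pi$ satisfies*

$$R(\pi)-\mathbb E[R(\hat\pi)]\lesssim\operatorname{top}_k(\pi)+\sqrt{\frac k{\tau n}}.$$

*Conversely, take any probability vector with at least $d$ entries. There is a class of at most $2^d$ policies, each having this vector as its list of exposures, on which every learner has worst-case regret at least $\frac{1-\alpha}4\operatorname{top}_d(\pi)$.*

For fixed $\alpha$ and $\ln n\lesssim d$, the two exposure terms agree up to a constant factor. Thus, the cost of new arms is the traffic of the comparator's few most popular arms, whatever the length of its tail.

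## 4 Interpretation as Graph Sampling

Two deterministic policies, $\pi$ and $\pi'$, define a weighted graph on the catalog, in which context $x$ contributes to the edge from $\pi(x)$ to $\pi'(x)$. Define a matrix $Z$ by

$$Z_{ab}\triangleq\mathop{\mathbb E}_{x\sim\mathbb D_x}\big[\mathbb 1\{\pi(x)=a,\ \pi'(x)=b\}\,(\bar\rho(x,a)-\bar\rho(x,b))\big].$$

The difference $\Delta(\pi,\pi')\triangleq R(\pi)-R(\pi')$ is the total weight of this graph. The log reveals a noisy version of the subgraph induced by the old arms. The difficulty of estimating the total is controlled by

$$Q(\pi,\pi')\triangleq\|Z\mathbf 1\|^2+\|Z^\top\mathbf 1\|^2+\|Z\|_F^2 .$$

We will show that $Q$ also measures how much can be gained by combining the two policies. The learner first preprocesses its input as follows.

1. It appends an independent uniform seed to each context. We may then regard all policies in $\Pi$ as deterministic, with the same values and exposures.
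2. It sets $\beta\triangleq1-(1-\alpha)^{1/3}\in[\alpha/3,\alpha]$. For each old arm, it draws three Bernoulli$(\beta)$ bits, conditioned on not all being zero. These define sets $B_1,B_2,B_3$ with union $\mathcal A_0$. Unconditionally, the three sets are independent, and each contains each arm independently with probability $\beta$.
3. It takes two disjoint batches from the log, with independent Poisson$(n/4)$ sizes. It discards abstentions and keeps each remaining round with probability $\tau/p_i$. We let $m\triangleq\tau n/4$.

If the batches need more than $n$ rounds, the learner returns an arbitrary policy. By Chebyshev's inequality, this has probability at most $2/n$. Propositions 3 and 4 treat the log as long enough, and we add $2/n$ to the regret afterward.

Fix a pair $(\pi,\pi')$, a number $\ell\ge1$, and a scale $\kappa$ such that

$$\kappa\ge\text{every exposure of }\pi\text{ and }\pi',\qquad\kappa\ge\frac1m,\qquad\kappa\ge\frac{\beta^2}{\sqrt{m\ell}}.\tag{3}$$

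Let $\chi$ denote clipping to $[-1,1]$, and define

$$\lambda\triangleq\frac{\beta^3}{5000\,\kappa},\qquad G(\pi,\pi')\triangleq\frac{\beta\,Q(\pi,\pi')}{24\,\kappa},\qquad y_i\triangleq\frac{r_i}m\big(\mathbb 1\{a_i=\pi(x_i)\}-\mathbb 1\{a_i=\pi'(x_i)\}\big).$$

Our first tool is an *optimistic comparison*. Let $I$ be the set of kept rounds of the first batch with $\pi(x_i)\in B_1$ and $\pi'(x_i)\in B_2$. Define

$$X_a\triangleq\frac\lambda{\beta^2}\sum_{i\in I:\,\pi(x_i)=a}y_i,\qquad X'_b\triangleq\frac\lambda{\beta^2}\sum_{i\in I:\,\pi'(x_i)=b}y_i,$$

$$\hat\Delta(\pi,\pi')\triangleq\frac1\lambda\Big(\sum_a\chi(X_a)+8\sum_a\chi(X_a)^2+8\sum_b\chi(X'_b)^2\Big).$$

The first sum estimates $\lambda\Delta$. The other two are a bonus for uncertainty.

**Proposition 3.** *If Equation 3 holds, then for any $t\ge\ell$, with probability at least $1-15e^{-t}$,*

$$\Delta(\pi,\pi')-\frac{1100\,t}\lambda\ \le\ \hat\Delta(\pi,\pi')\ \le\ \Delta(\pi,\pi')+G(\pi,\pi')+\frac{1100\,t}\lambda.$$

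Our second tool is a *blend*. Consider three partitions of $\mathcal X$: by the value of $\pi(x)$, by the value of $\pi'(x)$, and by both. Let $\mathcal C$ be the list of all their cells, so that each context lies in exactly three members of $\mathcal C$. For $c\in\mathcal C$, let $h_c$ be the sum of $y_i$ over the kept rounds of the second batch with $x_i\in c$ and $a_i\in B_3$. The blend, $\pi\oplus\pi'$, plays $\pi(x)$ with probability

$$\frac12+\frac16\sum_{c\in\mathcal C:\,x\in c}\chi\Big(\frac{h_c}{2\kappa}\Big),$$

and plays $\pi'(x)$ otherwise. The blend can profit even when only one of the two candidate arms is old. The principle is the one in Cover's game [7], where seeing one of two numbers lets us pick the larger with better than even odds.

**Proposition 4.** *If Equation 3 holds, then*

$$\mathbb E[R(\pi\oplus\pi')]\ge\frac{R(\pi)+R(\pi')}2+G(\pi,\pi')-\frac\ell\lambda.$$

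### 4.1 Optimizing by Best Responses

The same quantity $G$ bounds the optimism in Proposition 3 and is earned in Proposition 4. The following algorithm makes the two cancel. On an $(s,d)$-instance, it uses $\ell\triangleq d$ and $\kappa\triangleq s+1/m+\beta^2/\sqrt{md}$ for every pair.

1. Starting from any policy in $\Pi$, iterate $\pi_{j+1}\in\arg\max_{\pi\in\Pi}\hat\Delta(\pi,\pi_j)$ until a policy repeats.
2. Relabel the resulting cycle as $\pi_1,\dots,\pi_P,\pi_{P+1}=\pi_1$.
3. Return the uniform mixture of the blends $\pi_{j+1}\oplus\pi_j$, for $j=1,\dots,P$.

**Proposition 5.** *On any $(s,d)$-instance, this algorithm has regret*

$$\lesssim\frac{sd}{\alpha^3}+\sqrt{\frac d{\alpha^2\tau n}}+\frac d{\alpha^3\tau n}.$$

The algorithm offers one way out of the circular dependency described in [17], in which the reward predictor and the target policy each require the other. Here, the only fitted predictors are the tables $h_c$. They are trained after the target policies are chosen, on an independently drawn set of arms. The bonus in $\hat\Delta$ lets that choice anticipate what the tables will earn.

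## 5 Related Work

Offline policy optimization with full support is well understood [8, 14, 21], and the term $\sqrt{d/(\tau n)}$ is standard there. Our starting point is the work of London and Joachims [17], whose bounds allow arbitrary new arms but contain the error of a reward predictor under the target policy. In the instances used for Proposition 2, every predictor has expected error at least $(1-\alpha)/2$ under some policy in $\Pi$, however small $sd$ is. Our guarantees do not require this error to vanish.

Sachdeva et al. [19] handle deficient support by restricting actions or policies, or by extrapolating rewards. Other work uses action embeddings [20], structured action features [13], smoothness [12], kernel models [18] or general convex models [23]. These methods tolerate an adversarial choice of missing arms, but they need assumptions on the rewards to exploit those arms. We make the opposite trade, so neither kind of result implies the other.

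The idea that actions or classes are sampled from a population is not new. Jain et al. [11] use it to motivate algorithms for generalizing to new actions, and Zheng et al. [24] use it to extrapolate the accuracy of a classifier. Two-level sampling also underlies learning to learn [2] and domain generalization [3], where uniform convergence gives square-root rates in the number of tasks. Proposition 1 is a routine result of that kind. We know of no earlier minimax rate for model-free policy learning with new arms.

Several of our tools have clear precedents. Estimating graph totals from induced subgraphs goes back to Frank [9]. Flattening propensities by rejection sampling appears in [16], and our use of clipping is in the spirit of Catoni [6]. Improper learners are known to beat proper ones in aggregation under the squared loss [1, 15], and in classification with abstention [5]. There, the gain comes from the curvature of the loss or from a discount for abstaining. Our objective is linear in the policy, and the quadratic gain comes from the blend. Finally, comparing each policy with its predecessor is a device used in preference-based reinforcement learning [22].

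## 6 Discussion and Future Work

When new arms come from the same population as old ones, learning to use them does not require predicting their rewards. We characterized the minimax regret in terms of exposure, and showed that it can be quadratically smaller than the best possible uniform evaluation error. This suggests limiting exposure as a regularizer for cold-start problems, in place of staying close to a reference policy.

The main limitation is random release. Known, unequal release probabilities can be equalized by subsampling the old arms, but unknown drift in the population of arms is not covered. Neither are comparators that were themselves fitted to the identities of the old arms. Our constants are large, and each best response is a search over $\Pi$. It remains open whether Equation 2 can be attained with a standard policy optimization oracle.

## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *Neural Information Processing Systems*, 2007.

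[2] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[3] G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. In *Neural Information Processing Systems*, 2011.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[5] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 10, 2021.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.

[7] T. Cover. Pick the largest number. In *Open Problems in Communication and Computation*. Springer, 1987.

[8] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. In *International Conference on Machine Learning*, 2011.

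[9] O. Frank. Estimation of graph totals. *Scandinavian Journal of Statistics*, 4, 1977.

[10] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

[11] A. Jain, A. Szot, and J. Lim. Generalization to new actions in reinforcement learning. In *International Conference on Machine Learning*, 2020.

[12] S. Khan, M. Saveski, and J. Ugander. Off-policy evaluation beyond overlap: partial identification through smoothness. *CoRR*, abs/2305.11812, 2023.

[13] R. Kishimoto, T. Shimizu, K. Kawamura, T. Muroi, Y. Narita, Y. Sasamoto, K. Tateno, T. Udagawa, and Y. Saito. Offline contextual bandits in the presence of new actions. *CoRR*, abs/2605.18509, 2026.

[14] T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.

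[15] G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 145, 2009.

[16] L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *Web Search and Data Mining*, 2011.

[17] B. London and T. Joachims. Offline policy evaluation with new arms. In *Offline Reinforcement Learning Workshop at Neural Information Processing Systems*, 2020.

[18] W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

[19] N. Sachdeva, Y. Su, and T. Joachims. Off-policy bandits with deficient support. In *Knowledge Discovery and Data Mining*, 2020.

[20] Y. Saito and T. Joachims. Off-policy evaluation for large action spaces via embeddings. In *International Conference on Machine Learning*, 2022.

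[21] A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *Journal of Machine Learning Research*, 16, 2015.

[22] R. Wu and W. Sun. Making RL with preference-based feedback efficient via randomization. In *International Conference on Learning Representations*, 2024.

[23] K. Yata. Optimal decision rules under partial identification. arXiv:2111.04926, 2021.

[24] C. Zheng, R. Achanta, and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *Journal of Machine Learning Research*, 19, 2018.

## A Deferred Proofs

We prove the five propositions first, and then the two theorems.

### A.1 Proof of Proposition 1

We use a standard consequence of Bernstein's inequality [4, Chapter 2]. Consider at most $2^d$ sums of independent variables. If every summand is bounded by $b$ in absolute value, and every sum has variance at most $v$, then

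$$\mathbb E\max|\text{sum}-\text{its mean}|\lesssim\sqrt{vd}+bd.\tag{4}$$

Let $g_a\triangleq\mathbb E_x[\pi(a\,|\,x)\bar\rho(x,a)]\in[0,s]$, so that $\sum_ag_a=R(\pi)\le1$. Given $\mathcal A_0$ and $\pi_0$, the estimator has mean $\tilde R(\pi)\triangleq\alpha^{-1}\sum_{a\in\mathcal A_0}g_a$. The expectation of $\tilde R(\pi)$ is $R(\pi)$, which proves unbiasedness. Equation 4 with $v=b=s/\alpha$ gives

$$\mathbb E\max_\pi|\tilde R(\pi)-R(\pi)|\lesssim\sqrt{sd/\alpha}\le1.$$

Given $\mathcal A_0$ and $\pi_0$, the summands of $\hat R_{\rm HT}$ are independent and lie in $[0,b]$, where now $b=1/(\alpha\tau n)$. Their total variance is therefore at most $b\tilde R(\pi)$. Since $\mathbb E\max_\pi\tilde R(\pi)\lesssim1$ and $bd\le1$, Equation 4 and Jensen's inequality give $\mathbb E\max_\pi|\hat R_{\rm HT}(\pi,S)-\tilde R(\pi)|\lesssim\sqrt{bd}$. The triangle inequality completes the proof.

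### A.2 Proof of Proposition 2

Our lower bounds use the following *block instance*, which has an integer parameter $J\ge1$. There are $d$ blocks of $J$ contexts, and each context has mass $w\triangleq\min\{s,1/(dJ)\}$. Context $x$ has two eligible arms, $a_x^+$ and $a_x^-$, which are eligible nowhere else. Any remaining mass is divided among contexts of mass at most $s$, each having one private arm with reward zero.

For $\sigma\in\{\pm1\}^d$, the policy $\pi_\sigma$ plays the arm with sign $\sigma_j$ throughout block $j$. These policies form $\Pi$, so we have an $(s,d)$-instance. The logging policy plays each eligible old arm with probability $\tau$, and otherwise abstains.

For this proof, let $J$ be the smallest odd integer that is at least $1/(sd)$. Then $w=1/(dJ)$ and $J\le3\max\{1,1/(sd)\}$. Draw independent uniform signs $\eta_x$. Give $a_x^+$ the deterministic reward $(1+\eta_x)/2$, and give $a_x^-$ the reward $1/2$.

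A proper learner plays the plus arm with the same probability, $(1+\theta_j)/2$, throughout block $j$. Up to a term that does not depend on the policy, its value on that block is $\frac w4\theta_j\sum_x\eta_x$. Let $\phi(k)$ be the expected absolute value of a sum of $k$ uniform signs. The best policy obtains $\frac w4\phi(J)$ in expectation. The data are independent of the signs of the new plus arms, so the learner obtains at most $\frac w4\mathbb E\phi(K)$, where $K\sim\operatorname{Binomial}(J,\alpha)$.

The increment $\phi(k+1)-\phi(k)$ is the probability that $k$ signs sum to zero. For even $k<J$, this is at least $1/\sqrt{2J}$. Since $J$ is odd, at least half of the integers in $[K,J-1]$ are even. The average regret is therefore at least

$$\frac{dw}4\cdot\frac{\mathbb E[J-K]}{2\sqrt{2J}}=\frac{1-\alpha}{8\sqrt{2J}}\ge\frac{1-\alpha}{20}\min\{1,\sqrt{sd}\},$$

and some choice of the signs attains the average. Finally, maximizing an estimator over $\Pi$ is a proper learner whose regret is at most twice the estimator's expected uniform error.

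### A.3 Proof of Proposition 3

**Independence.** Given $B_1,B_2,B_3$, the kept rounds of each batch form a Poisson process of triples $(x,a,r)$. For each old arm, eligible contexts arrive with intensity $m\mathbb D_x$, whatever the logging policy is. We may therefore construct the batches as the restrictions to $\mathcal A_0$ of two such processes, $\mathcal N_1$ and $\mathcal N_2$, defined on the whole catalog. In this construction, $\mathcal N_1,\mathcal N_2,B_1,B_2,B_3$ are mutually independent.

A point of $\mathcal N_1$ with $\pi(x)\in B_1$, $\pi'(x)\in B_2$ and $y\ne0$ has its arm in $B_1\cup B_2$, so it is observed. Thus, $\hat\Delta$ is a function of $(\mathcal N_1,B_1,B_2)$. Likewise, the blend is a function of $(\mathcal N_2,B_3)$.

**Two elementary facts.** If $Y_1,Y_2,\dots$ are finitely many independent variables in $[-1,1]$, then with probability at least $1-2e^{-t}$,

$$\Big|\sum_a(Y_a-\mathbb EY_a)\Big|\le\sum_a\mathbb EY_a^2+t.\tag{5}$$

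This follows from Markov's inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$. Also, if $|\mu|\le1/2$, then for every real $\zeta$,

$$|\chi(\mu+\zeta)-\mu|\le|\zeta|\qquad\text{and}\qquad|\chi(\mu+\zeta)-(\mu+\zeta)|\le(|\zeta|-\tfrac12)_+\le\zeta^2/2.\tag{6}$$

**Moments.** Let $u$ and $v$ be the indicator vectors of $B_1$ and $B_2$, and let $W_{ab}\triangleq\mathbb D_x\{\pi(x)=a,\pi'(x)=b\}$. We have $|Z_{ab}|\le W_{ab}$, and all row and column sums of $W$ are at most $\kappa$. Hence the operator norm of $Z$ is at most $\kappa$. By the formulas for the mean and variance of a Poisson sum,

$$\mu_a\triangleq\mathbb E[X_a\,|\,u,v]=\frac\lambda{\beta^2}u_a(Zv)_a,\qquad\operatorname{Var}(X_a\,|\,u,v)\le\frac{2\lambda^2}{\beta^4m}u_a(Wv)_a .$$

Note that $|\mu_a|\le\lambda\kappa/\beta^2\le1/2$. Let $Y_a\triangleq\chi(X_a)$. Given $v$, these variables are independent, because $Y_a$ depends only on $u_a$ and on the points of $\mathcal N_1$ with $\pi(x)=a$. Define

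$$T\triangleq\sum_aY_a^2,\qquad M\triangleq\mathbb E[T\,|\,v],\qquad V\triangleq\sum_a\mathbb E[(X_a-\mu_a)^2\,|\,v],\qquad F\triangleq\sum_a\mathbb E[\mu_a^2\,|\,v]=\frac{\lambda^2}{\beta^3}\|Zv\|^2.$$

Equation 6 gives

$$M\le2F+2V,\qquad F\le2M+2V,\qquad\Big|\sum_a\mathbb E[Y_a\,|\,v]-\frac\lambda\beta\mathbf 1^\top Zv\Big|\le\frac V2.\tag{7}$$

Define $T'\triangleq\sum_b\chi(X'_b)^2$ and $F'\triangleq\lambda^2\beta^{-3}\|Z^\top u\|^2$ symmetrically, conditioning on $u$.

**The bonus.** Apply Equation 5 to the variables $v_b(W^\top\mathbf 1)_b/\kappa\in[0,1]$. This gives $\mathbf 1^\top Wv\le2\beta+\kappa t$. Using $\lambda\le\beta^3/\kappa$, Equation 3 and $t\ge\ell$, we get

$$V\le\frac{2\lambda^2}{\beta^3m}(2\beta+\kappa t)\le\frac{4\beta^4}{m\kappa^2}+\frac{2t}{m\kappa}\le6t.$$

Next, apply Equation 5 to $Y_a^2/2$, given $v$. This gives $|T-M|\le M/2+2t$. With Equation 7, we obtain

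$$M\le2T+4t,\qquad F\le4T+20t,\qquad T\le3F+20t.\tag{8}$$

The same argument gives $F'\le4T'+20t$ and $T'\le3F'+20t$.

**The estimate.** Apply Equation 5 to $Y_a$, given $v$, and then to $\lambda\beta^{-1}v_b(Z^\top\mathbf 1)_b$. With Equation 7, this gives

$$\Big|\sum_aY_a-\lambda\Delta\Big|\le(M+t)+\frac V2+\Big(\frac{\lambda^2}\beta\|Z^\top\mathbf 1\|^2+t\Big).$$

Let $e$ be a unit vector with $\langle e,Z^\top\mathbf 1\rangle=\|Z^\top\mathbf 1\|$. Since $\|Ze\|\le\kappa$, Hoeffding's inequality shows that, with probability at least $1-e^{-t}$,

$$\|Z^\top u\|\ge\langle Ze,u\rangle\ge\beta\|Z^\top\mathbf 1\|-\kappa\sqrt{t/2}.$$

Hence $\lambda^2\beta^{-1}\|Z^\top\mathbf 1\|^2\le2F'+t\le8T'+41t$. Collecting terms, we have $|\sum_aY_a-\lambda\Delta|\le2T+8T'+50t$. Since $\lambda\hat\Delta=\sum_aY_a+8T+8T'$,

$$\lambda\Delta-50t\le\lambda\hat\Delta\le\lambda\Delta+16(T+T')+50t.\tag{9}$$

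**The size of the bonus.** We use [4, Theorem 6.10]: a convex, 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$. The map $v\mapsto\|Zv\|$ is convex and $\kappa$-Lipschitz, and

$$\mathbb E\|Zv\|^2=\beta^2\|Z\mathbf 1\|^2+\beta(1-\beta)\|Z\|_F^2\le\beta Q.$$

Thus, with probability at least $1-e^{-t}$, we have $\|Zv\|^2\le2\beta Q+4\kappa^2t$, and so $F\le2\lambda^2Q/\beta^2+4t$. By Equation 8, $T\le6\lambda^2Q/\beta^2+32t$. The same holds for $T'$. Substituting into Equation 9,

$$\hat\Delta\le\Delta+\frac{192\lambda Q}{\beta^2}+\frac{1074\,t}\lambda\le\Delta+G+\frac{1100\,t}\lambda,$$

because $192/5000<1/24$. We used Equation 5 six times and three one-sided bounds, so the total failure probability is at most $15e^{-t}$.

### A.4 Proof of Proposition 4

For $c\in\mathcal C$, let $w_c\triangleq\mathbb D_x(c)\le\kappa$ and

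$$z_c\triangleq\mathop{\mathbb E}_{x\sim\mathbb D_x}\big[\mathbb 1\{x\in c\}\big(\bar\rho(x,\pi(x))-\bar\rho(x,\pi'(x))\big)\big].$$

Then $\sum_cz_c^2=Q$ and $\sum_cw_c^2\le3\kappa$. By the definition of the blend,

$$R(\pi\oplus\pi')=\frac{R(\pi)+R(\pi')}2+\frac16\sum_cz_c\,\chi\Big(\frac{h_c}{2\kappa}\Big).$$

Given $B_3$, the mean of $h_c$ is

$$\mathop{\mathbb E}_{x\sim\mathbb D_x}\Big[\mathbb 1\{x\in c\}\Big(\mathbb 1\{\pi(x)\in B_3\}\bar\rho(x,\pi(x))-\mathbb 1\{\pi'(x)\in B_3\}\bar\rho(x,\pi'(x))\Big)\Big].$$

This is at most $\kappa$ in absolute value, and its expectation is $\beta z_c$. Moreover, $\mathbb E\operatorname{Var}(h_c\,|\,B_3)\le2\beta w_c/m$. By Equation 6,

$$\Big|\mathbb E\,\chi\Big(\frac{h_c}{2\kappa}\Big)-\frac{\beta z_c}{2\kappa}\Big|\le\frac{\beta w_c}{4m\kappa^2}.$$

Since $|z_c|\,w_c/(m\kappa)\le z_c^2+w_c^2/(4m^2\kappa^2)$, it follows that

$$\frac16\sum_cz_c\,\mathbb E\,\chi\Big(\frac{h_c}{2\kappa}\Big)\ge\frac16\sum_c\Big(\frac{\beta z_c^2}{4\kappa}-\frac{\beta w_c^2}{16m^2\kappa^3}\Big)\ge G-\frac\beta{32m^2\kappa^2}.$$

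Finally, Equation 3 gives $\beta/(m\kappa)^2\le\beta/(m\kappa)\le\kappa\ell/\beta^3\le\ell/\lambda$.

### A.5 Proof of Proposition 5

Let $\mathcal E\ge0$ be the smallest number such that $\Delta-\mathcal E\le\hat\Delta\le\Delta+G+\mathcal E$ for all pairs in $\Pi$. By Proposition 3 and a union bound, $\Pr\{\mathcal E>1100t/\lambda\}\le15\cdot4^de^{-t}$ for all $t\ge d$. Integrating gives $\mathbb E[\mathcal E]\lesssim d/\lambda$.

Let $\pi^\star$ be a best policy in $\Pi$. At each step of the cycle,

$$R(\pi^\star)-R(\pi_j)-\mathcal E\le\hat\Delta(\pi^\star,\pi_j)\le\hat\Delta(\pi_{j+1},\pi_j)\le R(\pi_{j+1})-R(\pi_j)+G(\pi_{j+1},\pi_j)+\mathcal E.$$

We cancel $R(\pi_j)$ and average over $j$. Because the policies form a cycle, $\sum_jR(\pi_{j+1})=\sum_jR(\pi_j)$. Therefore,

$$R(\pi^\star)\le\frac1P\sum_{j=1}^P\Big(\frac{R(\pi_{j+1})+R(\pi_j)}2+G(\pi_{j+1},\pi_j)\Big)+2\mathcal E.$$

The cycle is determined by $(\mathcal N_1,B_1,B_2)$, which is independent of $(\mathcal N_2,B_3)$. We may thus apply Proposition 4 conditionally on the cycle. The regret is at most

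$$2\,\mathbb E[\mathcal E]+\frac d\lambda+\frac2n\lesssim\frac{\kappa d}{\beta^3}=\frac{sd}{\beta^3}+\frac d{\beta^3m}+\sqrt{\frac d{\beta^2m}}.$$

Substituting $\beta\ge\alpha/3$ and $m=\tau n/4$ completes the proof.

### A.6 Proof of Theorem 1

Let $\epsilon_1\triangleq\sqrt{d/(\alpha\tau n)}$ and $\epsilon_2\triangleq\sqrt{d/(\alpha^2\tau n)}$. Regret never exceeds 1, so for the upper bound we may assume $\epsilon_1\le1$.

**Upper bound for $\alpha\le1/2$.** Here $1-\alpha\asymp1$. Proposition 1 gives $\mathfrak M\lesssim\epsilon_1+\min\{1,\sqrt{sd/\alpha}\}$. It remains to show that $\mathfrak M\lesssim sd/\alpha^3+\epsilon_2$. If $\epsilon_2\le\alpha$, this follows from Proposition 5, whose last term is $\epsilon_2^2/\alpha\le\epsilon_2$. If $\epsilon_2>\alpha$, it follows from the first bound, because $\epsilon_1\le\epsilon_2$ and $\sqrt{sd/\alpha}\le sd/\alpha^3+\alpha^2$.

**Upper bound for $\alpha>1/2$.** We need to gain the factor $1-\alpha$. As in Section 4, write $\mathcal A_0=B\cup B'$, where $B$ and $B'$ are independent and have inclusion probabilities $1/2$ and $2\alpha-1$. Run the algorithm of Section 4.1 on half of the log, treating only $B$ as old and discarding rounds with other arms. Its output, $\tilde\pi$, has regret $\lesssim\min\{1,sd\}+\epsilon_1$. The distribution of the kept rounds depends only on $B$, so $\tilde\pi$ is independent of $B'$.

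For $\pi\in\Pi$, define a policy $\pi^\dagger$ as follows. It draws $a\sim\pi(x)$ and $b\sim\tilde\pi(x)$, plays $a$ if both are in $B'$, and plays $b$ otherwise. Two distinct arms are both in $B'$ with probability $(2\alpha-1)^2=1-4\alpha(1-\alpha)$. Hence

$$R(\pi)-\mathbb E[R(\pi^\dagger)]=4\alpha(1-\alpha)\big(R(\pi)-\mathbb E[R(\tilde\pi)]\big).$$

The policies $\pi^\dagger$ and $\tilde\pi$ give the same probability to every new arm. So, on the other half of the log, the variables

$$\big(\pi^\dagger(a_i\,|\,x_i)-\tilde\pi(a_i\,|\,x_i)\big)\,r_i/p_i$$

are conditionally unbiased for $R(\pi^\dagger)-R(\tilde\pi)$. They are bounded by $1/\tau$ and have second moment at most $2/\tau$. We return the $\pi^\dagger$ with the largest average. By Equation 4, this selection costs $\lesssim\epsilon_1$. The regret is therefore $\lesssim\epsilon_1+(1-\alpha)\min\{1,sd\}$, as required.

**Lower bound: a family of priors.** We use the block instance of Appendix A.2. Let $f(z)\triangleq\frac32(1-|z|)_+^2$, which is a symmetric density on $[-1,1]$. For the squared Hellinger distance, $H^2(f,g)\triangleq\int(\sqrt f-\sqrt g)^2$, shifts of $f$ satisfy

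$$H^2(f,f(\cdot-z))\le z^2\|(\sqrt f)'\|_2^2=3z^2,\qquad\|f-f(\cdot-z)\|_1\le|z|\,\|f'\|_1=3|z|.\tag{10}$$

Draw $\sigma$ uniformly from $\{\pm1\}^d$, and draw all $\xi_x$ and $\eta_x$ independently from $f$. For parameters $\nu,\gamma,\delta\in[0,1/12]$, let the rewards in block $j$ be Bernoulli with means

$$\bar\rho(x,a_x^\pm)=\tfrac12+\nu\xi_x\pm(\gamma\sigma_j+\delta\eta_x)\in[\tfrac14,\tfrac34].$$

Suppose the learner plays $a_x^+$ with probability $(1+\theta_x)/2$. Comparing it with $\pi_\sigma$ shows that its average regret is at least

$$w\sum_{j=1}^d\ \sum_{x\text{ in block }j}\Big(\gamma\big(1-\mathbb E[\sigma_j\theta_x]\big)-\delta\,\mathbb E[\eta_x\theta_x]\Big).\tag{11}$$

We bound the two correlations in turn.

The first, $\mathbb E[\sigma_j\theta_x]$, is at most the total variation distance between the distributions of the data under $\sigma_j=1$ and $\sigma_j=-1$. That distance is at most their Hellinger distance, $H$. Condition on $\mathcal A_0$ and on the logged contexts and actions, whose distribution does not depend on $\sigma_j$. Given $\sigma_j$, the rewards at different contexts of block $j$ are independent of each other and of the other blocks. So $H^2$ is at most the expected sum of the contributions of these contexts. By convexity and data processing, the contribution of $x$ has three bounds.

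- It is at most $8\gamma^2$ times the number of rewards logged at $x$. The expectation of this number is $\tau nw$ for each old arm of $x$.
- It is at most $12\gamma^2/\delta^2$. This follows from Equation 10, since flipping $\sigma_j$ is equivalent to shifting $\eta_x$ by $2\gamma/\delta$.
- If exactly one arm of $x$ is old, it is at most $12\gamma^2/\nu^2$, since we may shift $\xi_x$ instead.

Exactly one arm is old with probability at most $2\alpha$, and both are old with probability $\alpha^2$. Reading $1/0$ as $\infty$, we conclude that $H\le1/2$ whenever

$$96J\gamma^2\Big(\alpha\min\{\tau nw,\nu^{-2}\}+\alpha^2\min\{\tau nw,\delta^{-2}\}\Big)\le1.\tag{12}$$

The second correlation matters only when $\delta>0$, and in that case we will take $\nu=1/12$. Condition on $\mathcal A_0$, on $\sigma$ and on the variables of all other contexts. If neither arm of $x$ is old, then $\mathbb E[\eta_x\theta_x]=0$. If both are old, it is at most 1. If exactly one is old, then the conditional mean of $\theta_x$ given $(\xi_x,\eta_x)$ has the form $g(\xi_x\pm12\delta\eta_x)$, with $|g|\le1$. Since $\mathbb E[\eta_xg(\xi_x)]=0$, Equation 10 bounds the correlation by $36\delta$. Altogether, $\mathbb E[\eta_x\theta_x]\le\alpha^2+72\alpha\delta$.

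By Equation 11, we have shown that

$$\mathfrak M\ge dJw\gamma/4\quad\text{whenever Equation 12 holds and}\quad\delta(\alpha^2+72\alpha\delta)\le\gamma/4.\tag{13}$$

**Lower bound: choosing the parameters.** Let $J_0\triangleq\lceil1/(sd)\rceil$, so that $1/J_0\ge\frac12\min\{1,sd\}$. When $J=J_0$, we have $dJw=1$.

*(i)* Take $J=J_0$ and $\nu=\delta=0$. Equation 12 allows $\gamma\asymp\min\{1,\epsilon_1\}$. Thus, $\mathfrak M\gtrsim\min\{1,\epsilon_1\}$.

*(ii)* Take $J=J_0$, $\nu=1/12$ and $\delta=0$. Equation 12 holds if $96\gamma^2(144\alpha J_0+\epsilon_2^{-2})\le1$. Thus, $\mathfrak M\gtrsim\min\{1,\sqrt{sd/\alpha},\epsilon_2\}$.

*(iii)* Suppose $\alpha\le1/30$, so that $J_1\triangleq\lfloor800^{-2}\alpha^{-5}\rfloor\ge1$. Take

$$J=\min\{J_0,J_1\},\qquad\nu=\frac1{12},\qquad\delta=\frac{\sqrt\alpha}{12},\qquad\gamma=\frac{\min\{1,(\alpha J)^{-1/2}\}}{200}.$$

The left side of Equation 12 is at most $96\cdot288/200^2<1$. Also, $\gamma\ge4\alpha^2$, while $\delta(\alpha^2+72\alpha\delta)\le\alpha^2$. So Equation 13 applies. If $J=J_0$, it gives $\mathfrak M\gtrsim\min\{1,\sqrt{sd/\alpha}\}$. Otherwise $w=s$, and it gives $\mathfrak M\ge dJ_1s\alpha^2\gtrsim sd/\alpha^3$. In both cases,

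$$\mathfrak M\gtrsim(1-\alpha)\min\{1,\sqrt{sd/\alpha},\,sd/\alpha^3\}.\tag{14}$$

*(iv)* Suppose $\alpha>1/30$. Take $J=1$, and replace the rewards by the deterministic values $(1+\sigma_j)/2$ for $a_x^+$ and $1/2$ for $a_x^-$. Then $\pi_\sigma$ is optimal in every context. Whenever $a_x^+$ is new, the learner loses $1/4$ at $x$ on average. Hence $\mathfrak M\ge\frac{1-\alpha}4\min\{1,sd\}$, which again implies Equation 14.

Since $\min\{A,B+C\}\le\min\{A,B\}+\min\{A,C\}$ for nonnegative numbers, cases (i) and (ii) and Equation 14 together give the lower bound in Equation 1. Equation 2 needs only cases (i) and (iv). In both, $\mathbb D_x$ is fixed and $\bar\rho$ is determined by $\sigma$, which proves the last claim.

### A.7 Proof of Theorem 2

Let $\ell\triangleq\ln(15n|\Pi|^2)$ and $s_\pi\triangleq\operatorname{top}_k(\pi)/k$. Every arm whose exposure exceeds $s_\pi$ is among the $k$ most exposed arms of $\pi$.

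We first remove those arms. Add $\lceil1/\min_\pi s_\pi\rceil$ fictitious arms, eligible everywhere and with reward zero, and declare each of them old with probability $\alpha$. Modify each $\pi$ so that it plays a uniformly random fictitious arm in place of any arm with exposure above $s_\pi$. The modified policy has exposures at most $s_\pi$, and its value falls by at most $\operatorname{top}_k(\pi)$. Rounds with fictitious arms would have $y_i=0$, so their absence from the log changes none of our statistics. At deployment, we replace a fictitious arm by any eligible arm, which cannot lower the value. From now on, we work with the modified policies.

Define

$$\kappa_\pi\triangleq s_\pi+\frac1m+\frac{\beta^2}{\sqrt{m\ell}},\qquad\varepsilon_\pi\triangleq\frac{1100\cdot5000\,\kappa_\pi\ell}{\beta^3}.$$

For the pair $(\pi,\pi')$, use $\kappa=\kappa_\pi+\kappa_{\pi'}$, which satisfies Equation 3. At $t=\ell$, the error terms in Propositions 3 and 4 are both at most $\varepsilon_\pi+\varepsilon_{\pi'}$. With probability at least $1-1/n$, the conclusion of Proposition 3 holds for all pairs.

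Run the algorithm of Section 4.1 with the penalized best response

$$\pi_{j+1}\in\arg\max_\pi\big\{\hat\Delta(\pi,\pi_j)-5\varepsilon_\pi\big\}.$$

On the event above, the chain of inequalities in Appendix A.5 gives, for every $\pi$,

$$R(\pi)-6\varepsilon_\pi\le R(\pi_{j+1})+G(\pi_{j+1},\pi_j)+2\varepsilon_{\pi_j}-4\varepsilon_{\pi_{j+1}}.$$

Averaging over the cycle,

$$R(\pi)-6\varepsilon_\pi\le\frac1P\sum_{j=1}^P\Big(\frac{R(\pi_{j+1})+R(\pi_j)}2+G(\pi_{j+1},\pi_j)-\varepsilon_{\pi_{j+1}}-\varepsilon_{\pi_j}\Big).$$

By Proposition 4, the right side is at most $\mathbb E[R(\hat\pi)\,|\,\mathcal N_1,B_1,B_2]$. So the expected shortfall against the original policy $\pi$ is at most

$$\operatorname{top}_k(\pi)+6\varepsilon_\pi+\frac3n\lesssim\operatorname{top}_k(\pi)+\frac k{\tau n}+\sqrt{\frac k{\tau n}}.$$

If $k\le\tau n$, the last term dominates the middle one. Otherwise the claimed bound is trivial.

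For the converse, create one context for each entry of the given vector, with that entry as its mass. Treat the $d$ heaviest contexts as in case (iv) of Appendix A.6, and give every other context a single private arm. Each $\pi_\sigma$ then has the prescribed exposures. The argument of case (iv), which is valid for every $\alpha$, gives average regret at least $\frac{1-\alpha}4\operatorname{top}_d(\pi_\sigma)$.
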